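# Maximum Persistency with Cutting Planes: A Dichotomy and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a partially separable function of discrete variables and ask which labels a polyhedral relaxation can exclude from the search. Shekhovtsov attached to every such relaxation a sufficient condition for persistency, which gains power as the relaxation is tightened, and proposed a linear program to find the most that the condition can exclude. The program is exact for local relaxations. We show that its guarantees do not survive the addition of cutting planes.

Unless P = NP, no sound polynomial time method matches the condition, even for quadratic functions of $N$ binary variables with an explicit list of inequalities promised to be valid. No such method can guarantee to fix more than $N^\delta$ variables when the condition fixes all but $N^\delta$. We also classify the exact problem, for subset-to-one maps and the full local relaxation, by the type of the added cuts. For every set of types it is either polynomial or NP-hard. With $k$ cuts it is solvable in time $2^k$ times a polynomial, and under the Strong Exponential Time Hypothesis the base 2 is optimal in every hard case. For strong persistency in binary pairwise models, cycle inequalities keep the problem polynomial and every other non-local facet makes it NP-hard.

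## 1 Introduction

Energy minimization is NP-hard, but a part of an optimal solution can often be identified in polynomial time. Such a partial assignment is called *persistent*. A general way to prove persistency is to exhibit a substitution of labels that never increases the energy. Shekhovtsov [1] requires the substitution to improve all points of a relaxation polytope $\Lambda$, which can be tested by linear programming. The *maximum persistency* problem asks for the substitution that passes this test and eliminates the most labels.

The framework of [1] is presented with three properties: it applies to any polyhedral relaxation, the maximum over a rich class of substitutions is found in polynomial time, and a tighter relaxation never gives less. For local relaxations the last two properties hold together. Combining the method with cutting planes is proposed in [1, §6.1] as a direction for further work.

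There is an obstacle. The program (L1) of [1, §2.7] requires the substitution to map $\Lambda$ into itself. This requirement is automatic for local relaxations, but it is not a part of the sufficient condition, and a single cut can violate it. We show that the obstacle cannot be removed, by this or any other polynomial time method, unless P = NP.

**Related Work** Persistency of the basic relaxation is classical for vertex packing [5] and quadratic pseudo-Boolean functions [6]. Maximum persistency was introduced for pairwise models in [2] and extended to higher order and general polytopes in [1]. Iterative pruning algorithms were developed in [3, 4]. Both [1, Table 1] and the remark after [3, Theorem 4.6] state polynomial solvability for a general relaxation. By our results, these statements need an additional hypothesis, such as preservation of $\Lambda$, unless P = NP. The results of these papers on local relaxations, including the comparison theorems, are not affected.

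The hardness results in [1, 2] concern the basic relaxation and come from searching for the labeling to substitute. Ours hold when this labeling is given. The closest negative result on tightening is by Rodríguez-Heck et al. [7]. They show, under mild conditions, that the edge relaxation and the exact polytope are the only stable set formulations in which integer coordinates of optimal solutions always persist. Improving mappings remain sound under every tightening, so the question for them is computational. The cuts in our examples are those of Padberg [8] and of Sontag and Jaakkola [9].

**Contribution** We consider the full local relaxation together with an explicit list of valid inequalities.

- Unless P = NP, no sound polynomial time method recovers even a small part of the persistency certified by the condition of [1] (Theorem 4.1). The method may use any principle and any other relaxation.
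- Consequently, unless P = NP, no such method is both at least as strong as (L1) and monotone under the addition of cuts (Corollary 4.3).
- For subset-to-one maps we prove a dichotomy over all sets of cut types (Theorem 3.2). In the hard cases, trying every subset of the cuts is essentially optimal under the Strong Exponential Time Hypothesis (SETH).
- For facets of binary pairwise models we make the boundary explicit (Theorem 3.3).

**Outline** In §2 we recall the problem and reduce it to the case that (L1) handles. In §3 we classify cuts. In §4 we give the lower bound for arbitrary methods, and §5 concludes. The longer proofs are in Appendix A.

### 1.1 Notation

We write $[\![\cdot]\!]$ for the Iverson bracket, $|x|$ for the number of ones in a binary vector and $\Delta_y(x)$ for the number of coordinates in which $x$ differs from $y$. Inclusions $\subset$ allow equality. All inputs are rational.

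### 1.2 Energy Minimization

Let $(\mathcal V,\mathcal E)$ be a hypergraph in which $\mathcal E$ contains all singletons and is closed under taking subsets. Each node $s$ has a finite label set $\mathcal X_s$, and $\mathcal X=\prod_s\mathcal X_s$ is the set of labelings. An *energy* is a function $f(x)=\sum_{C\in\mathcal E}f_C(x_C)$ whose terms are given by tables.

The *full local polytope* $\mathcal L$ (FLP in [1]) consists of the families $\mu=(\mu_C)_{C\in\mathcal E}$ of probability distributions that agree under marginalization. For pairwise models it is the basic LP relaxation. Put
$$\langle f,\mu\rangle=\sum_{C}\sum_{x_C}f_C(x_C)\mu_C(x_C).$$

On $\mathcal L$ this value depends only on the function $f$ and not on its tables. To see this, fix a labeling $y$ and expand all tables in the linearly independent products $\prod_{s\in C}[\![x_s=i_s]\!]$, where $C\in\mathcal E$ and $i_s\ne y_s$. Each product evaluates to $\mu_C(i)$, whichever table it comes from. We therefore calculate with energies as functions.

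### 1.3 Relaxations with Cuts

A *cut* is an energy $g$ with $g(x)\ge0$ for all $x\in\mathcal X$. A finite list $G$ of cuts defines the relaxation
$$\Lambda_G=\{\mu\in\mathcal L \mid \langle g,\mu\rangle\ge0\text{ for all }g\in G\}.$$
These are the polyhedral relaxations of [1] that are at least as tight as FLP. As in [1], validity of the inequalities is an assumption on the input.

An energy $\ell$ is *locally non-negative* if $\langle \ell,\mu\rangle\ge0$ on $\mathcal L$. By LP duality, this holds iff $\ell$ is a sum of non-negative terms. Also by duality, $\langle f,\cdot\rangle\ge0$ on $\Lambda_G$ iff
$$f=\sum_{g\in G}\lambda_g\,g+\ell,\qquad \lambda\ge0,\quad \ell\text{ locally non-negative}.\tag{1}$$
A pairwise cut whose edges form a forest is locally non-negative, because consistent marginals on a forest come from a joint distribution.

## 2 Maximum Persistency

### 2.1 Relaxed Improving Mappings

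The definitions in this subsection are from [1]. A *map* is a node-wise mapping $p(x)_s=p_s(x_s)$ with $p\circ p=p$. It *eliminates* the label $(s,i)$ if $p_s(i)\ne i$. Its linear extension $[p]$ pushes each $\mu_C$ forward. Thus $[p]\mathcal L\subset\mathcal L$ and $\langle f,[p]\mu\rangle=\langle f\circ p,\mu\rangle$.

**Definition 2.1.** A map $p$ is *$\Lambda$-improving* for $f$ if $\langle f-f\circ p,\mu\rangle\ge0$ for all $\mu\in\Lambda$. It is *strictly $\Lambda$-improving* if, in addition, the inequality is strict whenever $[p]\mu\ne\mu$.

An improving map fixes some minimizer of $f$, and a strictly improving map fixes every minimizer. Problems MAX-WI and MAX-SI ask for a $\Lambda$-improving, respectively strictly $\Lambda$-improving, map from a given class that eliminates the most labels. The *subset-to-one* class $\mathcal P^{2,y}$, for a given *test labeling* $y$, consists of the maps with $p_s(i)\in\{i,y_s\}$ for all $s,i$. With two labels it is the class of all maps that fix $y$.

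Let $m_p(x)=\sum_s[\![p_s(x_s)\ne x_s]\!]$. For $\mu\in\mathcal L$ we have $[p]\mu=\mu$ iff $\langle m_p,\mu\rangle=0$. Checking the finitely many vertices of $\Lambda_G$, we see that $p$ is strictly $\Lambda_G$-improving iff for some $\varepsilon>0$
$$\langle f-f\circ p-\varepsilon m_p,\mu\rangle\ge0\quad\text{for all }\mu\in\Lambda_G.\tag{2}$$
For $p\in\mathcal P^{2,y}$ we have $m_p=\Delta_y-\Delta_y\circ p$.

### 2.2 Mappings That Preserve the Relaxation

We say that $p$ *preserves* $\Lambda$ if $[p]\Lambda\subset\Lambda$. Program (L1) optimizes over the improving maps in $\mathcal P^{2,y}$ with this property. The following form of the guarantee is implicit in [1, 3]. A proof is included in §A.1.

**Lemma 2.2.** Given $f$, $G$ and $y$, one can find in polynomial time a $\Lambda_G$-improving map $r\in\mathcal P^{2,y}$ that eliminates every label eliminated by any $\Lambda_G$-improving map in $\mathcal P^{2,y}$ that preserves $\Lambda_G$. The same holds with "strictly improving" in both places.

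The restriction matters already for one triangle.

**Example 2.3.** Let $x_s,x_t\in\{0,1\}$, $x_u\in\{0,1,2\}$ and $y=0$. The cut
$$g=(x_s-x_t)\,(x_s-[\![x_u\ne0]\!])$$
is a multilabel cycle inequality [9]. Let $q$ replace label 2 of node $u$ by 0. Let $\mu_{st}$, $\mu_{su}$ and $\mu_{tu}$ be uniform on $\{(0,0),(1,1)\}$, $\{(1,1),(0,2)\}$ and $\{(0,1),(1,2)\}$, respectively. Then $\langle g,\mu\rangle=0$ and $\langle g,[q]\mu\rangle=-\frac12$, so $q$ does not preserve $\Lambda_{\{g\}}$.

For $f=[\![x_u=2]\!]$, the map $q$ is strictly $\mathcal L$-improving, and every other label occurs in a minimizer. The strict version of (L1) therefore eliminates one label before the cut is added and none afterwards.

### 2.3 Reduction to Subsets of Cuts

An improving map may violate some cuts, but it respects those that certify it.

**Lemma 2.4.** Let $p$ be (strictly) $\Lambda_G$-improving and let $G(p)=\{g\in G\mid g\circ p\equiv0\}$. Then $p$ is (strictly) $\Lambda_{G(p)}$-improving and preserves $\Lambda_{G(p)}$.

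*Proof.* By (1) and (2),
$$f-f\circ p-\varepsilon m_p=\sum_{g\in G}\lambda_g g+\ell,$$
with $\varepsilon=0$ in the weak case and $\varepsilon>0$ in the strict case. At any $x\in p(\mathcal X)$ the left side is zero and each summand on the right is non-negative. Hence $\lambda_g=0$ for $g\notin G(p)$, which gives the first claim. The second holds because $\langle g,[p]\mu\rangle=\langle g\circ p,\mu\rangle=0$ for $g\in G(p)$. ∎

**Theorem 2.5.** With $k$ cuts, MAX-WI and MAX-SI over $\mathcal P^{2,y}$ are solvable in time $2^k$ times a polynomial in the input size.

*Proof.* Apply Lemma 2.2 to each $G'\subset G$ and return the best map. Every candidate is feasible, since $\Lambda_G\subset\Lambda_{G'}$. If $p$ is optimal, the candidate for $G'=G(p)$ is at least as good by Lemma 2.4. ∎

## 3 Classes of Cuts

We now determine when the enumeration in Theorem 2.5 can be avoided. Table 1 summarizes the results.

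| order | labels | cuts | maps | MAX-SI |
|---|---|---|---|---|
| any | any | copies of benign templates | $\mathcal P^{2,y}$ | P |
| any | any | copies of any one other template | $\mathcal P^{2,y}$ | NP-hard |
| pairwise | 2 | cycle inequalities | all | P |
| pairwise | 2 | copies of any one other non-local facet | all | NP-hard |
| pairwise | up to 3 | cycle inequalities on triangles | $\mathcal P^{2,y}$ | NP-hard |

*Table 1. Complexity of maximum strong persistency when cuts are added to FLP.*

### 3.1 Dichotomy

A *template* is a pair $(g,y)$ of a cut and a labeling on some hypergraph with label sets. A cut in an instance is a *copy* of the template if it is obtained by renaming nodes injectively and labels bijectively, so that hyperedges go to hyperedges and $y$ goes to the test labeling. An instance is *over* a set $T$ of templates if each of its cuts is a copy of a member of $T$. Its energy is unrestricted.

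**Definition 3.1.** A template $(g,y)$ is *benign* if $g(y)>0$ or every map in $\mathcal P^{2,y}$ preserves $\Lambda_{\{g\}}$.

Every map in $\mathcal P^{2,y}$ is a composition of maps that eliminate a single label. The definition can thus be checked with one linear program per label.

**Theorem 3.2.** Let $T$ be a finite or infinite set of templates, and consider MAX-WI and MAX-SI over $\mathcal P^{2,y}$ on instances over $T$.

(i) If all templates in $T$ are benign, both problems are solvable in polynomial time.

(ii) Otherwise both are NP-hard. Moreover, let $k$ be the number of cuts and $0<\delta<1$. Both problems are NP-hard to approximate within a factor $k^{1-\delta}$. Under SETH, neither is solvable in time $(2-\delta)^k$ times a polynomial in the input size.

The proof is in §A.2. In a template that is not benign, the cut can certify an improvement only by spending some cost placed on one particular label. We make different copies draw this cost from shared nodes, which cannot pay for all of them. The copies are node-disjoint, and only binary nodes and pairwise edges are added to them. Applied to Example 2.3, the construction gives the last row of Table 1.

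### 3.2 Facets of Binary Pairwise Models

For a cycle $C$ of a graph and a subset $D$ of its edges of odd size, the *cycle inequality* is the cut
$$\sum_{st\in D}[\![x_s=x_t]\!]+\sum_{st\in C\setminus D}[\![x_s\ne x_t]\!]-1 .$$

**Theorem 3.3.** Consider MAX-SI over all maps in binary pairwise models.

(i) If all cuts are cycle inequalities, the problem is solvable in polynomial time.

(ii) Let $g$ define a facet of the marginal polytope of some graph. Suppose that $g$ is neither locally non-negative nor a multiple of a cycle inequality. Then the lower bounds of Theorem 3.2(ii) hold for instances whose cuts are copies of $g$.

The proof is in §A.3. An example for (ii) is the facet [8]
$$x_1(1-x_2-x_3-x_4)+x_2x_3+x_2x_4+x_3x_4\ge0 .$$

## 4 Lower Bound for Arbitrary Methods

The hardness in §3 can sometimes be bypassed by eliminating *more* labels than were asked for. Suppose that each cut involves a bounded number of labels. Adding $g\circ p$ for all $g\in G$ and $p\in\mathcal P^{2,y}$ then gives a tighter relaxation of polynomial size that all these maps preserve. On this relaxation, Lemma 2.2 eliminates everything that a $\Lambda_G$-improving map in $\mathcal P^{2,y}$ can. We show that for general cuts there is no bypass of any kind.

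A *method* is an algorithm that receives a quadratic energy $f$ of $N$ binary variables and a list $G$ of quadratic cuts, and returns a partial assignment. It is *sound* if this assignment always extends to a minimizer of $f$. Nothing is required of it when $G$ contains an invalid inequality.

**Theorem 4.1.** Let $0<\delta<1$. Unless P = NP, no sound polynomial time method has the following property for all sufficiently large $N$: whenever a strictly $\Lambda_G$-improving map in $\mathcal P^{2,0}$ sets all but at most $N^\delta$ variables to 0, the method assigns more than $N^\delta$ variables.

The theorem rests on the following construction, given in §A.4.

**Lemma 4.2.** Fix $0<\delta<1$. From two CNF formulas $\phi_0,\phi_1$ one can construct in polynomial time a quadratic energy $f$ of $N$ binary variables, a list $G$ of quadratic functions and a set $W$ of at least $N-N^\delta$ variables with the following properties.

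(a) If at least one of the formulas is unsatisfiable, all members of $G$ are cuts.

(b) If only $\phi_0$ is satisfiable, a strictly $\Lambda_G$-improving map in $\mathcal P^{2,0}$ sets all of $W$ to 0.

(c) If only $\phi_1$ is satisfiable, every minimizer of $f$ equals 1 on $W$.

The number $N$ can be made larger than any prescribed constant.

*Proof of Theorem 4.1.* Suppose that such a method exists. Given $\phi_0,\phi_1$, run it on $(f,G)$ and stop it if it exceeds its time bound. Answer 0 if it assigns 0 to a variable in $W$, and answer 1 otherwise.

In case (b) the method assigns some variable in $W$. Every minimizer is 0 on $W$, so by soundness the answer is 0. In case (c) soundness forces the answer 1. Hence, if at least one formula is satisfiable, the answer is the index of a satisfiable formula. When both are satisfiable this holds trivially.

We finish with Selman's self-reduction argument [17]. Given a formula, substitute 0 and 1 for its first variable, keep the formula indicated by the answer, and repeat. If the original formula is satisfiable, this produces a satisfying assignment, which can be checked. So P = NP. ∎

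One might respond to §3 by adding preservation of $\Lambda$ to Definition 2.1. Example 2.3 shows that monotonicity is then lost. It cannot be restored by another algorithm.

**Corollary 4.3.** Unless P = NP, no sound polynomial time method has both of the following properties.

1. It assigns at least as many variables as any strictly $\Lambda_G$-improving map in $\mathcal P^{2,0}$ that preserves $\Lambda_G$. That is, it is at least as strong as the strict version of (L1).
2. The number of variables it assigns never decreases when cuts are added to $G$.

*Proof.* Let $p\in\mathcal P^{2,0}$ be strictly $\Lambda_G$-improving. By Lemma 2.4 and property 1, the method assigns at least as many variables as $p$ on the input $(f,G(p))$. By property 2 it does so on $(f,G)$. This contradicts Theorem 4.1 with $\delta=\frac12$. ∎

The proof of Theorem 4.1 may run the method on invalid inequalities, in cases where its answer is irrelevant. A lower bound remains if this is forbidden.

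**Corollary 4.4.** For each language $K\in\mathrm{NP}\cap\mathrm{coNP}$ there is a polynomial time generator of instances $(f,G)$ whose inequalities are valid for every input, such that a sound polynomial time method with the property in Theorem 4.1 on these instances alone puts $K$ in P.

*Proof.* Let $\phi_0$ express membership in $K$ and $\phi_1$ non-membership. Exactly one of them is satisfiable. Apply Lemma 4.2 and the decision rule above. ∎

## 5 Conclusions

The sufficient condition of [1] is sound, monotone and verifiable for every explicitly given polyhedral relaxation. Finding a map that satisfies it depends on a further property, preservation of the polytope by the maps. For subset-to-one maps and cuts described by templates, this property is the exact boundary of tractability if P ≠ NP, once the cuts that are slack at the test labeling are discarded. For general cuts, sound polynomial time methods cannot even approximately match the condition, unless P = NP.

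### 5.1 Discussion

**Tightening in Practice** Three ways to tighten a relaxation retain the guarantees of [1] for subset-to-one maps. One can add whole clusters of variables, as in [10], which keeps the relaxation local. One can add cycle inequalities to a binary model. Finally, one can add each cut together with all its compositions $g\circ p$.

**Open Questions** The cuts in §A.4 are designed for the reduction. We do not know whether a similar lower bound holds for a standard family of unbounded support, such as clique inequalities or Chvátal–Gomory cuts. We also do not know whether time $2^{k-o(k)}$ is necessary for methods that only have to match the condition. Our SETH bound concerns the exact problem.

## Appendix A: Proofs

### A.1 Pruning

*Proof of Lemma 2.2.* We use the pruning scheme of [3] with a tie-breaking rule. Call $q\in\mathcal P^{2,y}$ *admissible* if it is $\Lambda_G$-improving and preserves $\Lambda_G$. We maintain a map $r\in\mathcal P^{2,y}$ that eliminates every label eliminated by an admissible map. Thus $r\circ q=r$ for admissible $q$. Initially $r\equiv y$.

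Minimize $\langle f-f\circ r,\cdot\rangle$ over $\Lambda_G$. If the minimum is non-negative, return $r$. Otherwise take a minimizer $\mu$ with the least $\langle\Delta_y,\mu\rangle$. For admissible $q$ the point $[q]\mu$ lies in $\Lambda_G$ and satisfies
$$\langle f-f\circ r,[q]\mu\rangle=\langle f\circ q-f\circ r,\mu\rangle\le\langle f-f\circ r,\mu\rangle,$$
$$\langle\Delta_y,[q]\mu\rangle=\langle\Delta_y,\mu\rangle-\langle m_q,\mu\rangle .$$
By the choice of $\mu$ we get $\langle m_q,\mu\rangle=0$. We may therefore change $r$ to fix all labels $(s,i)$ with $\mu_s(i)>0$. At least one of them was eliminated by $r$, since the minimum was negative. The number of rounds is thus at most the number of labels.

For the strict case we use the perturbation of [1, §2.8]. At a vertex $\mu$ of $\Lambda_G$, the number $\langle f-f\circ p,\mu\rangle$ has a denominator of polynomially bounded length, uniformly in $p$, and $\langle m_p,\mu\rangle\le|\mathcal V|$. So one computable $\varepsilon$ of polynomial length works in (2) for all strictly improving maps. A map in $\mathcal P^{2,y}$ is then strictly improving for $f$ iff it is improving for $f-\varepsilon\Delta_y$. ∎

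### A.2 Dichotomy

*Proof of Theorem 3.2(i).* Let $G_0=\{g\in G\mid g(y)=0\}$. Each $p\in\mathcal P^{2,y}$ fixes $y$, so $G(p)\subset G_0$. By Lemma 2.4, the relaxations $\Lambda_G$ and $\Lambda_{G_0}$ have the same (strictly) improving maps in this class.

Let $\mu\in\Lambda_{G_0}$ and $g\in G_0$. The restriction of $\mu$ to the hypergraph of the template of $g$ lies in that template's relaxation, and restriction commutes with $[p]$. Since the template is benign, $\langle g,[p]\mu\rangle\ge0$. Thus all maps in the class preserve $\Lambda_{G_0}$, and Lemma 2.2 solves both problems. ∎

*Proof of Theorem 3.2(ii).* Let $\mathcal S$ be a family of non-empty subsets of $\{1,\dots,k\}$. Call a set *independent* if it contains no member of $\mathcal S$, and let $\alpha$ be the largest size of such a set. Independent sets are the complements of hitting sets. We use two known results.

- If $\mathcal S$ is the edge set of a graph, approximating $\alpha$ within $k^{1-\delta}$ is NP-hard for every $\delta>0$ [15].
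- Under SETH, for every $0<\delta<1$ there is $d$ such that a minimum hitting set for sets of size at most $d$ cannot be found in time $O((2-\delta)^k)$ [16].

**The template.** Let $(g,y)\in T$ not be benign, and let it have $b$ nodes. Then $g(y)=0$, and some map $q$ that eliminates a single label $(s,i)$ does not preserve $\Lambda_{\{g\}}$. Put $\sigma=[\![x_s=i]\!]$.

Some vertex $\mu$ of $\Lambda_{\{g\}}$ has $\langle g\circ q,\mu\rangle<0$. Any vertex with $\langle\sigma,\mu\rangle=0$ is fixed by $[q]$ and so has $\langle g\circ q,\mu\rangle\ge0$. Let $\kappa>0$ be the largest value of $-\langle g\circ q,\mu\rangle/\langle\sigma,\mu\rangle$ over the vertices with $\langle\sigma,\mu\rangle>0$, attained at $\nu$. Put $h=(g\circ q)/\kappa$ and $\theta=\langle\sigma,\nu\rangle>0$. Then $h\ge0$ on labelings, $h(y)=0$, $h\circ q=h$, and
$$\langle h+\sigma,\mu\rangle\ge0\ \text{ on }\Lambda_{\{g\}},\qquad \langle h,\nu\rangle=-\theta .\tag{3}$$

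**The instance.** For each $v\in\{1,\dots,k\}$ take a disjoint copy of the template, called *block* $v$. Let $G$ consist of the $k$ copies of $g$. Write $h_v,\sigma_v,\Delta_v$ for the copies of $h,\sigma,\Delta_y$ on block $v$.

For each $S\in\mathcal S$ add a binary variable $c_S$, adjacent to the copy of $s$ in each block $v\in S$. Let $R$ be one more than the total number of labels introduced so far. For each $v$ add binary *flags* $z_{v1},\dots,z_{vR}$, each adjacent to all nodes of block $v$. The test labeling is $y$ on the blocks and 0 elsewhere.

Let $d_v$ be the number of sets containing $v$. Define $f=f_0+\varepsilon f_1$, where $\varepsilon=\theta/(2+3kRb)$ and
$$f_0=\sum_v d_vh_v+\sum_{S\in\mathcal S}\Big((|S|-1)c_S+(1-c_S)\sum_{v\in S}\sigma_v\Big),$$
$$f_1=\sum_{S\in\mathcal S} c_S+\sum_{v}\sum_{r=1}^R\big(z_{vr}+\Delta_v+2\Delta_v(1-z_{vr})\big).$$

**Independent sets give strictly improving maps.** Let $U$ be independent. Let $p$ set every $c_S$ to 0. For $v\in U$, let it send block $v$ to $y$ and its flags to 0. For $v\notin U$, let it act as $q$ on block $v$ and keep the flags. Then $f_0\circ p=\sum_{v\notin U}d_vh_v$, and
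$$\begin{aligned}f_0-f_0\circ p={}&\sum_{v\in U}d_v(h_v+\sigma_v)\\&+\sum_S\Big((|S\setminus U|-1)c_S+c_S\sum_{v\in S\cap U}(1-\sigma_v)+(1-c_S)\sum_{v\in S\setminus U}\sigma_v\Big).\end{aligned}$$
The first sum is non-negative on $\Lambda_G$ by (3). The second is locally non-negative because $|S\setminus U|\ge1$. Further,
$$f_1-f_1\circ p=\sum_Sc_S+\sum_{v\in U,\,r}\big(z_{vr}+\Delta_v+2\Delta_v(1-z_{vr})\big)+\sum_{v\notin U,\,r}\big(\sigma_v+2\sigma_v(1-z_{vr})\big),$$
which is $m_p$ plus a locally non-negative energy. By (2), $p$ is strictly $\Lambda_G$-improving. It eliminates at least $R|U|$ labels.

**Improving maps give independent sets.** Let $p$ be any $\Lambda_G$-improving subset-to-one map. Let $U$ be the set of $v$ for which $p$ sets some flag $z_{vr}$ to 0.

For $v\in U$, the map sends the whole block $v$ to $y$. Suppose instead that it keeps a label $j\ne y_t$ at a node $t$ of this block. Take the labeling that differs from the test labeling only by $x_t=j$ and $z_{vr}=1$. The map changes only $z_{vr}$, and the corresponding term of $f_1$ rises from 2 to 3. This is impossible for an improving map.

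Now suppose that $S\subset U$ for some $S\in\mathcal S$. Define $\mu$ as follows.

- Each block $v\in S$ carries a copy of $\nu$.
- The variable $c_S$ equals 1 with probability $\theta$. On its edge to block $v$ it is coupled so that $c_S=\sigma_v$.
- All other nodes take their test labels with probability one, which determines the remaining edges.

Then $\mu\in\Lambda_G$, and
$$\langle f_0,\mu\rangle=-\theta\sum_{v\in S}d_v+(|S|-1)\theta+\theta\sum_{v\in S}(d_v-1)=-\theta .$$
Since $\langle f_1,\mu\rangle\le1+3kRb$, we get $\langle f,\mu\rangle<0$. In $[p]\mu$, every node except possibly $c_S$ takes its test label, so $\langle f,[p]\mu\rangle\ge0$. This contradicts the improving property.

Hence $U$ is independent. By the choice of $R$, the map $p$ eliminates fewer than $R(|U|+1)$ labels.

**Conclusion.** The optimum of either problem lies in $[R\alpha,R\alpha+R)$ and so determines $\alpha$. For graphs, a $\rho$-approximate map yields an independent set with $|U|+1>\alpha/\rho$. Taking a single vertex if $U$ is empty, we obtain a $2\rho$-approximation of $\alpha$. For sets of bounded size, the instance has $k$ cuts and size polynomial in $k$. All claims now follow from the two cited results. ∎

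*Remark.* In this construction the test labeling is the unique minimizer of $f$, so every improving map fixes it. For a binary template the lower bounds therefore hold over the class of all maps.

### A.3 Binary Pairwise Models

*Proof of Theorem 3.3(i).* On two labels, each $p_s$ is the identity or a constant. For a cycle inequality $g$, the cut $g\circ p$ therefore either equals $g$ or has its edges in a forest. So every map preserves $\Lambda_G$.

The two-phase method of [1, §2.9] now applies. A minimizer $\mu$ of $\langle f,\cdot\rangle$ over $\Lambda_G$ is fixed by every strictly improving map. Choose $y_s$ with $\mu_s(y_s)>0$. Then all strictly improving maps lie in $\mathcal P^{2,y}$, and Lemma 2.2 finds the best one. ∎

*Proof of Theorem 3.3(ii).* By Theorem 3.2 and the remark above, it suffices to find $y$ for which $(g,y)$ is not benign. Assume that $(g,y)$ is benign for every $y$. Since $g$ defines a facet, it is *extreme*: if $g$ is a sum of cuts, each of them is a multiple of $g$.

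Choose a node $s$ on which $g$ depends. For $b\in\{0,1\}$, let $g_b$ be obtained from $g$ by substituting $x_s=b$. We first show that $g_b$ is locally non-negative.

There is a labeling $y$ with $g(y)=0$ and $y_s=b$. Otherwise $g-\eta[\![x_s=b]\!]$ would be a cut for small $\eta>0$, so $g$ would be a multiple of $[\![x_s=b]\!]$ and hence locally non-negative. Since $(g,y)$ is benign, (1) gives $g_b=\lambda g+\ell$. Substituting $x_s=b$ gives $(1-\lambda)g_b=\ell_b$, where $\ell_b$ is locally non-negative. If $\lambda<1$, the claim follows.

If $\lambda\ge1$, then $g_b\ge g$ pointwise. Hence $g_b\ge g_{1-b}$, and so $g\ge g_{1-b}$. By extremality, $g_{1-b}$ is a multiple of $g$. It must be zero, because $g$ depends on $x_s$. Then $g$ has no quadratic monomial that avoids $s$, so its edges form a star and it is locally non-negative. This was excluded, and the claim is proved.

It follows that
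$$g=(1-x_s)g_0+x_sg_1$$
is a sum of non-negative functions of at most three variables each.

We now use a theorem of Barahona [11] (see also [12, §27.3]): a vector in $[0,1]^{E(H)}$ that satisfies all cycle inequalities of a graph $H$ extends to a vector on the complete graph that satisfies all triangle inequalities. Here the coordinate of an edge $tu$ stands for $[\![x_t\ne x_u]\!]$.

Let $\mu\in\mathcal L$ satisfy all cycle inequalities. Add an apex node with constant label 0, adjacent to all nodes. The cycle inequalities through the apex involve only a path of the original graph, so they also hold. Triangle inequalities through the apex are the local constraints. By the cited theorem, $\mu$ extends to consistent marginals on all pairs that satisfy all triangle inequalities.

On three binary variables these constraints describe the marginal polytope [8]. Each triple thus has a joint distribution with the given pair marginals. We obtain a point of the full local polytope of the hypergraph of all triples, on which $g$ is non-negative. By §1.2, $\langle g,\mu\rangle\ge0$.

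By (1), $g$ is a non-negative combination of cycle inequalities plus a locally non-negative energy. Being extreme, it is a multiple of one of these, contrary to the hypothesis. ∎

### A.4 Construction for Arbitrary Methods

*Proof of Lemma 4.2.* Write $\alpha(H)$ for the independence number of a graph. We apply a different standard reduction to each formula.

- By the PCP theorem [14] and the reduction of [13], we compute from $\phi_0$ a graph $H_0$ on $n$ vertices and an integer $1\le\beta\le n$. If $\phi_0$ is satisfiable then $\alpha(H_0)\ge2\beta+1$, and otherwise $\alpha(H_0)\le\beta$.
- By Karp's reduction [18], we compute from $\phi_1$, which has $M$ clauses, a graph $H_1$ with $\alpha(H_1)\le M$, where equality holds iff $\phi_1$ is satisfiable.

For a binary vector $a$ indexed by the vertices of $H_j$, put $e_j(a)=\sum_{uv\in E(H_j)}a_ua_v$. Deleting one endpoint of each induced edge shows that
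$$|a|-e_j(a)\le\alpha(H_j).\tag{4}$$

**Variables.** For each vertex $u$ of $H_0$ take a variable $x_u$ and a private vector $a^u$ indexed by the vertices of $H_1$. Let $N_0$ be the number of these variables. Add the variables $W=\{t,z_1,\dots,z_R\}$ with $R\ge N_0^{\lceil1/\delta\rceil}$ polynomially bounded. Then $|W|\ge N-N^\delta$.

**Energy.** Define
$$\pi_u=x_u(M-|a^u|)+e_1(a^u),\qquad w=\sum_ut(1-x_u),$$
$$F(x)=|x|\,(2\beta-|x|)+2n\,e_0(x).$$
By (4), $\pi_u\ge0$ always, and $\pi_u\ge x_u$ if $\phi_1$ is unsatisfiable. Let $\mathbf 1$ be the all-ones value of $x$, and let $\Delta_0$ count the ones among all $N$ variables. Put
$$f_0=F(x)-(F(\mathbf 1)+1)\,t+3n^3w+2n\sum_u\pi_u+\sum_r[\![z_r\ne t]\!],\qquad f=f_0+\frac{\Delta_0}{N+1}.$$

**Inequalities.** Let $\gamma=\beta-n+e_0(\mathbf 1)$, so that $\gamma\le n^2$, and let
$$\psi_u=x_u(\beta-|x|)+e_0(x)+n\pi_u .$$
The list $G$ consists of the following functions, for all vertices $u,v$ of $H_0$, not necessarily distinct:
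$$g_u=\psi_u-\gamma t+n^2w,\qquad g_{uv}=x_ux_v-t+w .$$
All functions above are quadratic, and we regard them as energies on the complete graph.

**(a)** We first check that $\psi_u\ge0$. This is clear if $x_u=0$, so let $x_u=1$. If $\phi_0$ is unsatisfiable, then $\beta-|x|+e_0(x)\ge0$ by (4). If $\phi_1$ is unsatisfiable, then $n\pi_u\ge n\ge|x|$. In both cases $\psi_u\ge0$.

There are now three cases.

- If $t=0$, then $g_u=\psi_u$ and $g_{uv}=x_ux_v$.
- If $t=1$ and $x=\mathbf 1$, then $g_u=n\pi_u$ and $g_{uv}=0$.
- If $t=1$ and $x\ne\mathbf 1$, then $w\ge1$, so $g_u\ge\psi_u$ and $g_{uv}\ge0$.

All members of $G$ are therefore cuts.

**(b)** Let $Z$ be an independent set of $H_0$ of size $2\beta+1$, let $A$ be its complement, and put $\xi=\sum_{u\in A}x_u$. Let $p$ keep $x_u$ and $a^u$ for $u\in Z$ and set all other variables to 0. Since $e_0\circ p=0$,
$$F-F\circ p=2\xi\,(\beta-|x|)+\xi^2+2n\,e_0(x).\tag{5}$$
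Also, $\pi_u\circ p=\pi_u$ for $u\in Z$ and $\pi_u\circ p=0$ for $u\in A$. Consider the following non-negative combination of cuts, in which the middle sum runs over ordered pairs:
$$\Sigma=2\sum_{u\in A}g_u+\sum_{u,v\in A}g_{uv}+2|Z|\sum_{uv\in E(H_0)}g_{uv}.$$
Using $|A|+|Z|=n$ and (5), we get
$$\Sigma=(F-F\circ p)+2n\sum_{u\in A}\pi_u-c_1t+c_2w,$$
where
$$c_1=2|A|(\beta-n)+|A|^2+2n\,e_0(\mathbf 1),\qquad c_2=2|A|n^2+|A|^2+2|Z|\,e_0(\mathbf 1)\le3n^3 .$$
The constant $c_1$ is the value of (5) at $x=\mathbf 1$. At the indicator vector of $Z$ the function $F$ equals $-(2\beta+1)$, so $c_1=F(\mathbf 1)+2\beta+1$. Therefore
$$f_0-f_0\circ p=\Sigma+2\beta\,t+(3n^3-c_2)\,w+\sum_r[\![z_r\ne t]\!].$$
The last three summands are locally non-negative, so $p$ is $\Lambda_G$-improving for $f_0$. Since $\Delta_0-\Delta_0\circ p=m_p$, it is strictly $\Lambda_G$-improving for $f$ by (2). It sets all of $W$ to 0.

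**(c)** Since $\phi_0$ is unsatisfiable, (4) gives
$$F(x)\ge|x|\,\big(2\beta-|x|+e_0(x)\big)\ge0 .$$
Every labeling with $t=0$ thus has $f\ge0$. Since $\phi_1$ is satisfiable, $H_1$ has an independent set of size $M$. Let every $a^u$ be its indicator vector, and set $x$, $t$ and all $z_r$ to one. Then $w=0$ and all $\pi_u=0$, so $f_0=-1$ and $f<0$.

Hence every minimizer has $t=1$. It also has all $z_r=1$, because changing $z_r$ from 0 to 1 then saves 1 and costs $1/(N+1)$. ∎
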